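\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\eps}{\varepsilon}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{A short proof of efficiency for estimators of the\\ longitudinal front-door functional}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The longitudinal front-door functional uses a time-varying mediator to recover the mean outcome under a sequence of exposures when exposure and outcome share unmeasured causes. Breum, Rytgaard, Martinussen and Gabriel constructed a one-step estimator and a targeted estimator of this functional, and showed that both are asymptotically linear and nonparametrically efficient. Their argument combines a G\^ateaux derivative calculation with a separate analysis of the remainder in three lemmas. We replace both parts by one exact identity, obtained by averaging unweighted residuals under the front-door law with estimated propensity scores. The identity gives the efficient influence function, the asymptotic linearity of both estimators and their multiple robustness, for any number of visits and for discrete or continuous mediators.
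\end{abstract}

{\it Keywords:} efficient influence function; front-door adjustment; longitudinal data; second-order remainder; TMLE

\section{Introduction}\label{sec:intro}

The front-door formula of \citet{pearl1995} recovers the effect of a confounded exposure from a mediator that transmits the whole effect and is itself unconfounded. For instance, the decision to be vaccinated may depend on unrecorded behavior, while the vaccine acts only through a recorded immune response. With several doses, exposure and mediator both change over time. \citet{sjolander2013} found the identifying formula for this case, the longitudinal front-door functional or F-functional.

For a single exposure, estimators based on influence functions were developed by \citet{fulcher2020}, \citet{guo2023} and \citet{wen2024}. \citet{breum2025} treated the longitudinal case, for which they proposed a one-step estimator and a targeted minimum loss-based estimator (TMLE). Their main result, Theorem 3, states that both are asymptotically linear, with the efficient influence function (EIF) given in their Theorem 2. They compute the EIF by point mass contamination for two visits and discrete data, and note that the general case follows. They then derive the second-order remainder in three lemmas, one for each weighted block of the EIF. Each lemma leaves first-order terms, which cancel when the three are added. The last lemma telescopes under one family of weights, converts to another family, and telescopes again. We know of no other proof for these estimators.

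Short remainder formulas are available for a single chain of nested regressions; see \citet{luedtke2017}, \citet{rotnitzky2017} and, in general form, the mixed bias lemma of \citet[Lemma 1]{chernozhukov2022}. \citet{balkus2026} construct TMLEs for such chains, and \citet{ou2026} use them for path-specific effects of repeated treatments. In these formulas the operations that link successive regressions are the same for the true and the fitted functions. The estimators of \citet{breum2025} instead contain two separately fitted chains, and both average over exposures with the \emph{estimated} propensity score. This is the source of the cancellations in their proof.

In this work, we obtain a mixed bias identity for these estimators by computing under a single auxiliary law: the front-door law with the estimated propensity score in place of the true one. Under this law the unweighted residual errors add up, in mean, to the error of the plug-in formula. The proof takes a few lines. It needs no conversion between weights and no conditional expectations of fitted functions as intermediate targets. Applying the identity along a submodel also gives the EIF, so the derivative calculation is not needed either.

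Several ingredients are borrowed. The estimators and the form of the EIF are due to \citet{breum2025}. Subtracting true from fitted residuals is the usual device behind mixed bias formulas. One of our two telescoping sums is the performance difference identity of \citet{kakade2002} and \citet{murphy2005}. The value of an estimated intervention under the true law appears in the remainder analysis of \citet{kennedy2019}, and reading an EIF off a second-order expansion is a known technique \citep{kennedy2023}. The only results we use without proof are two textbook facts about Donsker classes.

Section \ref{sec:prelim} defines the functional, and Section \ref{sec:rep} describes its regressions and weights. Section \ref{sec:est} states the identity and the theorems, and Section \ref{sec:dis} concludes. The Supplementary Materials contain the proofs and an example concerning the rate condition.

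\section{Preliminaries}\label{sec:prelim}

\subsection{Set-up and notation}

We observe $n$ independent copies of $O=(W,A_0,M_0,\dots,A_T,M_T,Y)\sim P$, with baseline covariates $W$, binary exposures $A_t$, vector-valued mediators $M_t$ and a real outcome $Y$. The model for $P$ is nonparametric. A bar denotes a history, so that $\bar A_t=(A_0,\dots,A_t)$, and histories ending at $-1$ are empty. For a measure $L$ we write $Lf=\int f\diff L$ and $\|f\|_L=(Lf^2)^{1/2}$. The empirical measure is $\Pn$.

Let $\pi_t$ and $g_t$ be fixed versions of the conditional densities of $A_t$ and $M_t$ given their pasts, and let $Q_Y=\mathbb E(Y\mid W,\bar A_T,\bar M_T)$. We usually omit arguments. Thus $\pi_t$ means $\pi_t(A_t\mid W,\bar A_{t-1},\bar M_{t-1})$, and we put
\[
\Pi_t=\prod_{k=0}^t\pi_k,\qquad \Pi=\Pi_T .
\]
We write $f(b)$ for $f$ with its last exposure argument set to $b$, and $f(\bar b)$ for $f$ with the whole exposure history set to $\bar b$. Summing out $b_T,\dots,b_0$ in turn shows that $\sum_{\bar b}\Pi(\bar b)=1$.

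\subsection{The front-door law}

Fix an exposure sequence $\bar a_T$. The front-door law $F$ is the law of $O$ with density
\begin{equation}\label{eq:F}
p(w)\Big\{\prod_{t=0}^T\pi_t(b_t\mid w,\bar b_{t-1},\bar m_{t-1})\,g_t(m_t\mid w,\bar a_t,\bar m_{t-1})\Big\}\,p(y\mid w,\bar b_T,\bar m_T),
\end{equation}
and the F-functional is
\[
\Psi(P)=FY=FQ_Y .
\]
Under the causal assumptions of \citet{sjolander2013}, this is the mean outcome under the intervention $\bar a_T$. Those assumptions play no part in the estimation theory.

We will read \eqref{eq:F} in two ways. In time order, each variable has the same conditional law as under $P$, except that $M_t$ is drawn from $g_t(\cdot\mid W,\bar a_t,\bar M_{t-1})$. We denote by $J_t$ the operator that integrates out $M_t$ against this density and holds all other arguments fixed. Alternatively, we can draw the mediators first. Then $(W,\bar M_T)$ has the law $\nu$ with density $p(w)\prod_tg_t(m_t\mid w,\bar a_t,\bar m_{t-1})$, and given these variables $\bar A_T=\bar b$ with probability $\Pi(\bar b)$.

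For functions of $(W,\bar A_T,\bar M_T)$ define the finite measure $\mu$ by $\mu f=\sum_{\bar b}\nu f(\bar b)$, so that $Ff=\mu(\Pi f)$. For the regressions below to exist, we take $P|Y|$ and $\mu|Q_Y|$ to be finite.

\begin{assumption}[Sequential positivity]\label{ass:pos}
There is a constant $C<\infty$ such that
\begin{itemize}
\item[(i)] $\Pi(\bar a_T)\ge 1/C$, $\nu$-almost everywhere,
\item[(ii)] $F\ll P$ and $\diff F/\diff P\le C$.
\end{itemize}
\end{assumption}

This is Assumption 3 of \citet{breum2025}, which bounds the weights $G_T$ and $H_T$ of Section \ref{sec:ipw}. We have made explicit its support requirement, that the denominators of the weights do not vanish where the target law has mass.

\section{Representations of the F-functional}\label{sec:rep}

\subsection{Nested expectation representations}

The two chains of sequential regressions \citep{bang2005} are defined, for $t=T,\dots,0$, by
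\begin{align}
Q_{T+1}&=\sum_{\bar b}(\Pi Q_Y)(\bar b), & V_{T+1}&=Q_Y, & V_t&=\sum_b(\pi_tR_t)(b),\label{eq:sums}\\
Q_t&=J_tQ_{t+1}, & R_t&=J_tV_{t+1}.\label{eq:regs}
\end{align}
We require \eqref{eq:regs} only $\mu$-almost everywhere. \citet{breum2025} write $Q_{M_t}$, $R_{M_t}$ and $R_{A_t}$ for $Q_t$, $R_t$ and $V_t$. By the two readings of \eqref{eq:F}, all these regression functions are conditional means of $Y$ under $F$:
\begin{equation}\label{eq:cond}
\begin{gathered}
Q_t=\mathbb E_F(Y\mid W,\bar M_{t-1}),\\
R_t=\mathbb E_F(Y\mid W,\bar A_t,\bar M_{t-1}),\qquad
V_t=\mathbb E_F(Y\mid W,\bar A_{t-1},\bar M_{t-1}).
\end{gathered}
\end{equation}
In particular, $\Psi(P)=PQ_0=PV_0$.

\subsection{Weighted representations}\label{sec:ipw}

Let $H_{-1}=1$ and
\[
H_t=\prod_{k=0}^t\frac{g_k(M_k\mid W,\bar a_k,\bar M_{k-1})}{g_k(M_k\mid W,\bar A_k,\bar M_{k-1})},
\qquad
G_t=\frac{\mathbf 1(\bar A_t=\bar a_t)}{\Pi_t}.
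\]
To each variable $j\in\{A_0,M_0,\dots,A_T,M_T,Y\}$ we attach a weight $w_j$ and a residual $r_j$:
\[
\begin{array}{c|ccc}
j & w_j & r_j & \text{arguments of } r_j\\ \hline
Y & H_T & Y-Q_Y & O\\
M_t & G_t & Q_{t+1}-Q_t & (W,\bar M_t)\\
A_t & H_{t-1} & R_t-V_t & (W,\bar A_t,\bar M_{t-1})
\end{array}
\]
Multiplying the density of $P$ by $H_t$ replaces its mediator factors up to time $t$ by those of $F$. Multiplying it by $G_t$ fixes $\bar A_t=\bar a_t$ and cancels the propensity factors up to time $t$. Under Assumption \ref{ass:pos} we therefore have $0\le w_j\le C$ almost surely, and
\begin{equation}\label{eq:ipw}
P(w_jf)=Ff
\end{equation}
for every nonnegative or $F$-integrable function $f$ of the arguments of $r_j$.

\section{Estimation}\label{sec:est}

\subsection{Efficient influence function}

Define
\[
\phi=Q_0+\sum_jw_jr_j,\qquad D^*=\phi-\Psi(P).
\]
We use the standard submodels $\diff P_\eps=(1+\eps s)\diff P$ of the nonparametric model, with $s$ bounded and $Ps=0$. Their scores are dense in the mean-zero subspace of $L_2(P)$. The EIF is the unique element of that subspace whose inner product with each $s$ is the derivative of $\Psi(P_\eps)$ at zero.

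\begin{theorem}[EIF; \citealp{breum2025}, Theorem 2]\label{thm:eif}
Under Assumption \ref{ass:pos}, $PD^*=0$ and, along each of these submodels,
\[
\Psi(P_\eps)=\Psi(P)+\eps P(D^*s)+O(\eps^2).
\]
Hence $D^*$ is the EIF whenever it is square integrable, which is the case if $PY^2<\infty$.
\end{theorem}
\begin{proof}
The proof is in Section \ref{app:eif}.
\end{proof}

\subsection{The estimators}\label{sec:estimators}

A \emph{working set} consists of functions $\hat Q_Y$ and $\hat\pi_t,\hat H_t,\hat Q_t,\hat R_t$, $t=0,\dots,T$, with the same arguments as their targets. Each $\hat\pi_t$ is a conditional probability mass function, and no compatibility between the members is required. From them we form $\hat\Pi_t$, $\hat G_t$, $\hat Q_{T+1}$, $\hat V_t$, $\hat w_j$, $\hat r_j$ and $\hat\phi$ by the formulas above. Thus the working functions satisfy \eqref{eq:sums}, but need not satisfy \eqref{eq:regs}.

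\subsubsection{One-step estimator}

Given a working set fitted to the data, the one-step estimator is $\hat\psi^{OS}_n=\Pn\hat\phi$.

\subsubsection{TMLE}

For an outcome scaled to $[0,1]$, the TMLE of \citet{breum2025} keeps the $\hat H_t$ fixed and updates $\hat Q_Y$, then $\hat\pi_T,\dots,\hat\pi_0$, and then $\hat Q_T,\dots,\hat Q_0$. Each $\hat R_t$ is fitted just before the update of $\hat\pi_t$, and each $\hat Q_t$ just before its own update. The updates are one-parameter logistic regressions with respective score equations
\[
\Pn(\hat H_T\hat r_Y)=0,\qquad
\Pn\big[\hat H_{t-1}\{\hat R_t(1)-\hat R_t(0)\}\{A_t-\hat\pi_t(1)\}\big]=0,\qquad
\Pn(\hat G_t\hat r_{M_t})=0 .
\]
The estimator is $\hat\psi_n^{TMLE}=\Pn\hat Q_0$, computed from the final working set.

The product of the two braces is $\hat r_{A_t}$, and no update changes a function in an equation solved earlier. The final working set therefore has $\Pn(\hat w_j\hat r_j)=0$ for all $j$, and $\hat\psi_n^{TMLE}=\Pn\hat\phi$. Both estimators can thus be analyzed together.

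\subsection{Large sample properties}

Let $\hat F$ be the law \eqref{eq:F} with each $\pi_t$ replaced by $\hat\pi_t$ and all other factors left at their true values. Write $\Delta_j=\hat r_j-r_j$ for the residual errors. All our results follow from the next lemma.

\begin{lemma}[Bias identity]\label{lem:bias}
Suppose that the true and working regression functions are $\hat F$-integrable, and that each $\hat w_jr_j$ and $\hat w_j\hat r_j$ is $P$-integrable. Then
\begin{equation}\label{eq:bias}
P\hat\phi-\Psi(P)=\sum_j\big\{P(\hat w_j\Delta_j)-\hat F\Delta_j\big\}.
\end{equation}
\end{lemma}
\begin{proof}
The proof is in Section \ref{app:bias}.
\end{proof}

Each summand integrates an error $\Delta_j$ against the difference of two measures, $\hat w_jP$ and $\hat F$. By \eqref{eq:ipw}, both measures approximate $F$ on the arguments of $\Delta_j$. This is why the bias is of second order, term by term. The robustness properties follow as well, although they are not needed for the theorems.

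\begin{corollary}[Multiple robustness; \citealp{breum2025}, Lemma 1]\label{cor:mr}
Let Assumption \ref{ass:pos} and the conditions of Lemma \ref{lem:bias} hold, and let the working regression functions be $F$-integrable. Then $P\hat\phi=\Psi(P)$ in each of the following cases:
\begin{itemize}
\item[(i)] $\hat H_t=H_t$ and $\hat\pi_t=\pi_t$ for all $t$,
\item[(ii)] $\hat Q_Y=Q_Y$ and $\hat\pi_t=\pi_t$ for all $t$,
\item[(iii)] $\hat H_t=H_t$, $\hat Q_t=J_t\hat Q_{t+1}$ and $\hat R_t=J_t\hat V_{t+1}$ for all $t$.
\end{itemize}
\end{corollary}
\begin{proof}
The proof is in Section \ref{app:mr}.
\end{proof}

For the limit theorem, define the error of a working set as
\[
e=\|\hat Q_Y-Q_Y\|_{P+\mu}+\sum_{t=0}^T\Big(\|\hat\pi_t-\pi_t\|_{P+\mu}+\|\hat H_t-H_t\|_P+\|\hat Q_t-Q_t\|_\mu+\|\hat R_t-R_t\|_\mu\Big).
\]

\begin{assumption}\label{ass:AL}
The fitted working set satisfies the following conditions, the first two with probability tending to one and with $C$ enlarged if necessary.
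\begin{itemize}
\item[(i)] Up to an additive constant, $\hat\phi$ lies in a fixed $P$-Donsker class.
\item[(ii)] $\hat\Pi_t(\bar a_t)\ge1/C$ and $|\hat R_t|\le C$ for all $t$.
\item[(iii)] $e=o_p(n^{-1/4})$.
\end{itemize}
\end{assumption}

This is Assumption 4 of \citet{breum2025}, with their bound on $\hat R_t$ read in absolute value. They do not name the norm in (iii), and we use the two measures against which their remainder integrates errors. Either customary reading implies (iii). One is that the rates hold in $L_2(P)$ with the exposure history fixed at each $\bar b$; this suffices because $\nu\le CP$ on $(W,\bar M_T)$. The other is that they hold in $L_2(P)$ and the propensity scores are bounded away from zero and one; then $\mu$ is bounded by a multiple of $P$. Some such provision is necessary, as Section \ref{app:example} shows.

\begin{theorem}[Asymptotic linearity; \citealp{breum2025}, Theorem 3]\label{thm:AL}
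Under Assumptions \ref{ass:pos} and \ref{ass:AL}, $D^*$ is square integrable, hence is the EIF, and
\[
\sqrt n\,\{\hat\psi_n^{OS}-\Psi(P)\}=\sqrt n\,\Pn D^*+o_p(1).
\]
The same holds for $\hat\psi_n^{TMLE}$ if Assumption \ref{ass:AL} is imposed on the final working set.
\end{theorem}
\begin{proof}
The proof is in Section \ref{app:AL}.
\end{proof}

As in the original statement, the result for the one-step estimator assumes no bound on $Y$, $\hat Q_Y$, $\hat Q_t$ or $\hat H_t$.

\section{Concluding remarks}\label{sec:dis}

We have derived the efficiency theory of the longitudinal front-door functional from the identity \eqref{eq:bias}. The choice of $\hat F$ is what makes its proof short. This law has the true mediator densities, so it centers the true mediator residuals. It has the fitted propensity scores, so it centers the fitted exposure residuals. In each family, the residuals that remain telescope.

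The proofs of Lemma \ref{lem:bias} and Theorem \ref{thm:eif} apply unchanged to exposures with finitely many levels. They do not cover continuous exposures, for which the weights $G_t$ are unavailable.

\newpage
\centerline{\bf\LARGE Supplementary Materials}
\bigskip
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs}

\subsection{Bias identity}\label{app:bias}

Both readings of \eqref{eq:F} apply to $\hat F$, with $\hat\pi_t$ in place of $\pi_t$. We claim that
\begin{equation}\label{eq:three}
\sum_t\hat F\Delta_{M_t}=\hat F\hat Q_Y-P\hat Q_0,\qquad
\hat F\Delta_Y=\hat FQ_Y-\hat F\hat Q_Y,\qquad
\sum_t\hat F\Delta_{A_t}=\Psi(P)-\hat FQ_Y .
\end{equation}
For the first equality, $\hat Fr_{M_t}=0$ by \eqref{eq:regs}, while the $\hat r_{M_t}$ sum to $\hat Q_{T+1}-\hat Q_0$. Drawing the mediators first shows that $\hat F\hat Q_{T+1}=\hat F\hat Q_Y$. The second equality holds because $\Delta_Y=Q_Y-\hat Q_Y$. For the third, $\hat F\hat r_{A_t}=0$ by the definition of $\hat V_t$, while $\hat Fr_{A_t}=\hat FV_{t+1}-\hat FV_t$ by \eqref{eq:regs}. These differences sum to $\hat FQ_Y-PV_0$, and $PV_0=\Psi(P)$. Adding the equalities in \eqref{eq:three} gives
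\[
\sum_j\hat F\Delta_j=\Psi(P)-P\hat Q_0 .
\]

Next, $\hat w_j$ depends only on the variables preceding $j$, and $r_j$ has $P$-conditional mean zero given those variables. For $j=M_t$ this holds on $\{\bar A_t=\bar a_t\}$, outside which $\hat w_j=0$. Hence $P(\hat w_jr_j)=0$, and
\[
\sum_jP(\hat w_j\Delta_j)=P\hat\phi-P\hat Q_0 .
\]
The difference of the last two displays is \eqref{eq:bias}. \qed

\subsection{EIF}\label{app:eif}

We apply Lemma \ref{lem:bias} with $P_\eps$ as the true law and the nuisance functions of $P$ as the working set. Denote the corresponding laws by $F_\eps$ and $\hat F_\eps$. Each conditional density of $P_\eps$ is that of $P$ times $(1+\eps s_1)/(1+\eps s_0)$, where $s_0$ and $s_1$ are conditional means of $s$ and so are bounded. Thus $F_\eps$ and $\hat F_\eps$ have densities $1+O(\eps)$ with respect to $F$, uniformly.

By \eqref{eq:cond}, passing from $P$ to $P_\eps$ changes each regression function by at most $O(\eps)$ times an $F$-conditional mean of $|Y|$. Since $F|Y|\le CP|Y|$, we obtain $F|\Delta_j|=O(\eps)$. Together with \eqref{eq:ipw}, this also gives the integrability that the lemma requires. By \eqref{eq:bias} and \eqref{eq:ipw},
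\[
P_\eps\phi-\Psi(P_\eps)=\sum_j\big\{\eps P(sw_j\Delta_j)+(F-\hat F_\eps)\Delta_j\big\}=O(\eps)\sum_jF|\Delta_j|=O(\eps^2).
\]
Setting $\eps=0$ gives $PD^*=0$. The expansion follows because $P_\eps\phi=\Psi(P)+\eps P(D^*s)$.

If $PY^2<\infty$, then by \eqref{eq:cond} each $r_j$ is an orthogonal projection of $Y$ in $L_2(F)$. Hence $P(w_j^2r_j^2)\le CFr_j^2\le CFY^2\le C^2PY^2$. Likewise $PQ_0^2\le FY^2$, so $D^*\in L_2(P)$. \qed

\subsection{Large sample properties}\label{app:AL}

By Section \ref{sec:estimators}, both estimators have the form $\Pn\hat\phi$, and
\[
\Pn\hat\phi-\Psi(P)=\Pn D^*+\{P\hat\phi-\Psi(P)\}+(\Pn-P)(\hat\phi-\phi).
\]
We show that the last two terms are $o_p(n^{-1/2})$. Assumption \ref{ass:AL} (ii) and (iii) force $|R_t|\le C$ $\mu$-almost everywhere, and we choose versions for which this holds everywhere. Consider for now nonrandom working sets that satisfy (i) and (ii) and have $e<\infty$.

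Lemma \ref{lem:bias} applies to such sets. Indeed, all regression functions are $\mu$-integrable and $\hat F\le\mu$. The products for $j=M_t$ are integrable because $\hat G_t\le CG_t$, and those for $j=A_t$ because the residuals are bounded and $\hat H_{t-1}\in L_2(P)$. The remaining summand $\hat H_T\hat r_Y$ of $\hat\phi$ is then integrable by (i), and it differs from $\hat H_Tr_Y$ by a product of two functions in $L_2(P)$.

\subsubsection{Second-order remainder term}

By \eqref{eq:ipw}, the $j$th summand of \eqref{eq:bias} equals
\begin{equation}\label{eq:split}
P\{(\hat w_j-w_j)\Delta_j\}+\mu\{(\Pi-\hat\Pi)\Delta_j\}.
\end{equation}
The definitions give
\begin{gather*}
|\hat\Pi_t-\Pi_t|\le\sum_{k\le t}|\hat\pi_k-\pi_k|,\qquad
\hat G_t-G_t=\hat G_tG_t(\Pi_t-\hat\Pi_t),\\
\hat V_t-V_t=\sum_b\{\hat\pi_t(\hat R_t-R_t)+(\hat\pi_t-\pi_t)R_t\}(b),\\
\hat Q_{T+1}-Q_{T+1}=\sum_{\bar b}\{\hat\Pi(\hat Q_Y-Q_Y)+(\hat\Pi-\Pi)Q_Y\}(\bar b).
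\end{gather*}
The final $Q_Y$ may be unbounded, but it enters only $\Delta_{M_T}$. For $j=M_T$, both integrals in \eqref{eq:split} average over $M_T$ by $J_T$, and no propensity score depends on $M_T$. We may therefore replace that $Q_Y$ by the bounded function $J_TQ_Y=R_T$ without changing \eqref{eq:split}. After this replacement,
\[
\|\hat w_j-w_j\|_P=O(e),\qquad \|\hat\Pi-\Pi\|_\mu=O(e),\qquad \|\Delta_j\|_\mu=O(e),
\]
with constants depending only on $C$ and $T$.

By the Cauchy--Schwarz inequality, the second term of \eqref{eq:split} is $O(e^2)$. The same inequality bounds the first term by $O(e^2)$:
\begin{itemize}
\item For $j=Y$, we have $\|\Delta_Y\|_P\le e$.
\item For $j=M_t$, the integrand vanishes unless $G_t\ge1$, and $P(G_t\Delta_j^2)=F\Delta_j^2\le\|\Delta_j\|_\mu^2$.
\item For $j=A_t$, we replace $\Delta_j$ by its conditional mean given the variables preceding $A_t$. This is $\sum_b\{(\pi_t-\hat\pi_t)\hat R_t\}(b)$, which is at most $2C|\hat\pi_t-\pi_t|$ in absolute value.
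\end{itemize}
Thus $P\hat\phi-\Psi(P)=O(e^2)$, which for the fitted working set is $o_p(n^{-1/2})$ by (iii).

\subsubsection{Empirical process term}

We use two facts about a $P$-Donsker class $\mathcal G$ of mean-zero functions. First, $\mathcal G$ is totally bounded in $L_2(P)$ \citep[Section 2.1.2]{vdvw1996}. Second, if random functions $\hat f_n\in\mathcal G$ satisfy $\|\hat f_n-f\|_P=o_p(1)$ for some $f\in L_2(P)$, then $\sqrt n(\Pn-P)(\hat f_n-f)=o_p(1)$ \citep[Lemma 19.24]{vdv1998}. Centering does not change the empirical process, so by (i) the functions $\hat\phi-P\hat\phi$ lie in such a class.

Take any sequence of nonrandom working sets as above with $e\to0$; such sequences exist by Assumption \ref{ass:AL}. Along a subsequence, the weights, $\hat Q_Y$ and $\hat Q_0$ converge to their targets $P$-almost everywhere, and $\Delta_j\to0$ $\mu$-almost everywhere. By \eqref{eq:ipw}, $\hat w_j\hat r_j\to w_jr_j$ $P$-almost everywhere on $\{w_j>0\}$. The same is true on $\{w_j=0\}$, since $\hat r_Y$ converges, $\hat r_{A_t}$ is bounded, and $\hat G_t$ vanishes with $G_t$. As $P\hat\phi\to\Psi(P)$, we conclude that $\hat\phi-P\hat\phi\to D^*$ almost everywhere. By total boundedness, a further subsequence converges in $L_2(P)$, necessarily to $D^*$.

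Since the sequence was arbitrary, $D^*\in L_2(P)$ and $\|\hat\phi-P\hat\phi-D^*\|_P\to0$ as $e\to0$. For the fitted working set this norm is therefore $o_p(1)$, and the second fact gives $(\Pn-P)(\hat\phi-\phi)=o_p(n^{-1/2})$. This completes the proof of Theorem \ref{thm:AL}. \qed

\subsection{Multiple robustness}\label{app:mr}

Sum \eqref{eq:split} over $j$. In each first term, replace $\Delta_j$ by its conditional mean given the variables preceding $j$. The second terms add up to $(F-\hat F)\sum_j\Delta_j$. Here functions of $(W,\bar M_T)$, including the $\Delta_{M_t}$, contribute nothing, and
\[
\Delta_Y+\sum_t\Delta_{A_t}=V_0-\hat V_0+\sum_t\{(\hat R_t-\hat V_{t+1})-(R_t-V_{t+1})\}.
\]
Both $F$ and $\hat F$ average over $M_t$ by $J_t$, so
\begin{align*}
P\hat\phi-\Psi(P)={}&P\{(\hat H_T-H_T)(Q_Y-\hat Q_Y)\}
+\sum_tP\{(\hat G_t-G_t)(J_t\hat Q_{t+1}-\hat Q_t)\}\\
&+\sum_tP\Big[(\hat H_{t-1}-H_{t-1})\sum_b\{(\pi_t-\hat\pi_t)\hat R_t\}(b)\Big]
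+\sum_t(\hat F-F)(J_t\hat V_{t+1}-\hat R_t).
\end{align*}
Every term vanishes in each of the three cases of Corollary \ref{cor:mr}. \qed

\medskip
The last display is the remainder formula of \citet{breum2025}, so any product rate condition derived from their formula applies here too. The sign of the final sum agrees with the last of their three lemmas; it is reversed in the statement of their remainder theorem, which does not affect their conclusions.

\section{The norm in the rate condition}\label{app:example}

Theorem \ref{thm:AL} would be false if errors were measured only in $L_2(P)$ at the observed exposures, with no further overlap condition. Let $T=0$ and $a_0=1$, let $W$ and $M_0$ be constant, and let $A_0=1$ and $Y=0$ almost surely. Then Assumption \ref{ass:pos} holds, $\Psi(P)=0$ and $D^*=0$. Put $\theta=n^{-1/3}$ and take
\[
\hat\pi_0(0)=\theta,\qquad \hat Q_Y=1-A_0,\qquad \hat H_0=1,\qquad \hat Q_0=\hat R_0=0 .
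\]
Then $\hat Q_1=\theta$, and $\hat\phi=\theta/(1-\theta)$ almost surely. Assumption \ref{ass:AL} (i) and (ii) hold for large $n$, and every $L_2(P)$ error is at most $\theta=o(n^{-1/4})$. Nevertheless, $\sqrt n\,\hat\psi_n^{OS}\to\infty$. The estimator evaluates $\hat Q_Y$ at an exposure level to which $P$ gives no mass. The measure $\mu$ in Assumption \ref{ass:AL} (iii) accounts for such evaluations.

\end{document}
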